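# Finitely many random projections characterize low-dimensional distributions: the exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1\le m<p$ and $k\ge2$, and draw $k$ independent, uniformly distributed $m$-dimensional subspaces of $\mathbb R^p$. We prove that every distribution of packing dimension at most $s$ is, almost surely, the only Borel distribution with its $k$ marginals if and only if $k(m-s)>p-s$. The competing distributions are arbitrary and may depend on the subspaces. With Hausdorff dimension in place of packing dimension, the condition becomes $s<2m-p$, whatever the value of $k$. For $m=1$, this gives the exact number of directions needed for the average of the one-dimensional Tukey depths to characterize the distributions of packing dimension at most $s<1$. For their minimum, the random Tukey depth, no finite number of directions gives a characterization in this strong sense of all discrete distributions.

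*Key words and phrases:* random projections, Cramér–Wold theorem, characterization, packing dimension, random Tukey depth, integrated depth.

*A.M.S. subject classification:* 62H05, 60E10, 28A80.

## 1 Introduction

Many multivariate procedures replace a distribution $P$ on $\mathbb R^p$ by a few randomly chosen marginals. Depths are a typical example. For a distribution $S$ on the line, put
$$D_1(t,S):=\min\{S(-\infty,t],\,S[t,\infty)\},$$
and let $P_v$ be the law of $\langle\cdot,v\rangle$ under $P$. Given random directions $V=(v_1,\dots,v_k)$, consider
$$D_V(x,P):=\min_{i\le k}D_1(\langle x,v_i\rangle,P_{v_i}),\qquad \overline D_V(x,P):=\frac1k\sum_{i=1}^kD_1(\langle x,v_i\rangle,P_{v_i}).$$
The first function is the random Tukey depth [4]. The second is the Monte Carlo form of an integrated depth [6, 16].

Cuesta-Albertos and Nieto-Reyes [5] showed that, if $P$ is discrete and $Q\neq P$, then the random Tukey depths of $P$ and $Q$ differ almost surely. They also studied the ordinary Tukey depth, and conjectured that their characterization extends to continuous distributions. For the ordinary Tukey depth this was disproved in [15]. On the other hand, one random marginal separates $P$ from a given $Q\ne P$ when $P$ satisfies Carleman's moment condition [3].

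In these results on random directions, $Q$ is fixed before the directions are drawn, and the exceptional null set depends on $Q$. This is enough for testing, but it does not say that $P$ can be recovered from what has been computed. Recovery requires the following property.

**Definition 1.1** *Let $E_1,\dots,E_k$ be subspaces of $\mathbb R^p$, with orthogonal projections $\Pi_1,\dots,\Pi_k$. A distribution $P$ is* determined *by them if it is the only Borel distribution $Q$ on $\mathbb R^p$ such that $Q\circ\Pi_i^{-1}=P\circ\Pi_i^{-1}$ for $i=1,\dots,k$.*

Rényi [17] and Heppes [11] proved that a distribution with $n$ atoms is determined by $n+1$ suitable projections. The result closest to ours is due to Tanguy, Flamary and Delon [18]: a finitely supported distribution is almost surely determined by random subspaces whose dimensions add up to more than $p$. At the other extreme, a distribution with a bounded density is never determined by finitely many lines [10]. Other finite versions of the Cramér–Wold theorem require $P$ and $Q$ to belong to the same special class, such as the elliptical laws [8] or the laws on a given quadric [9].

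We locate the boundary between these two extremes. Let the subspaces be random, of dimension $m<p$, and let $k\ge 2$. Theorem 2.6 states that every distribution of packing dimension at most $s$ is almost surely determined if and only if
$$k(m-s)>p-s.\tag{1}$$
No moments are required, and the set carrying $P$ need not be known. For instance, three random lines determine any planar distribution of packing dimension less than $1/2$, and $1/2$ cannot be included. Three random planes determine any distribution carried by countably many rectifiable curves in $\mathbb R^3$, and two do not.

The choice of dimension matters. For Hausdorff dimension, projections beyond the second do not improve the threshold (Theorem 2.7). Under a bound on the box dimension of the support, the recovery is Hölder stable (Theorem 2.8). Finally, Theorem 2.9 shows that (1), with $m=1$, is the exact condition for $\overline D_V$, whereas $D_V$ fails even for a discrete distribution.

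The sufficiency of (1) adapts the covering arguments used in embedding theorems [1, 2, 12], where the aim is to recover a point known to lie in a given set. The main difficulty is necessity. We need a single $P$ which, for almost every choice of subspaces, shares $k$ singular marginals exactly with another distribution. Proposition 2.4 obtains it from a coupling whose characteristic function has prescribed zeros. The two tools used with that proposition, interpolation at separated frequencies [13] and Riesz products [19], are classical.

Our thresholds concern all distributions of a given dimension, and a particular one may need fewer projections. We do not know whether a distribution of Hausdorff dimension greater than $m$ can be determined with positive probability.

## 2 Main Results

Throughout, $1\le m<p$, $k\ge2$ and $s\ge0$. The subspaces $E_1,\dots,E_k$ are independent and uniformly distributed among those of dimension $m$. Almost sure statements then also hold for any joint law which is absolutely continuous with respect to this one. We write $\Pi_i^\perp$ for the projection on $E_i^\perp$, and $C$ for constants which may change from line to line. By [14, Lemma 3.11], for $z\ne0$,
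$$\Pr(|\Pi_iz|\le\varepsilon)\le C(\varepsilon/|z|)^m,\qquad \Pr(|\Pi_i^\perp z|\le\varepsilon)\le C(\varepsilon/|z|)^{p-m}.\tag{2}$$

The packing dimension of a set is the infimum of those $t$ for which it can be covered by countably many bounded sets of upper box dimension at most $t$. The packing (respectively, Hausdorff) dimension of a measure is the infimum of the corresponding dimensions of the Borel sets which carry it. Condition (1) is equivalent to
$$g:=(k-1)(m-s)-(p-m)>0,$$
and it implies $s<m$ and $km>p$.

We begin with two auxiliary results on uniqueness.

**Proposition 2.1** *Assume (1), and let $A$ be a compact set of upper box dimension less than $s$. There is $\theta\in(0,1)$, depending only on $p,m,k,s$, with the following property. For $R\ge1$ and $0<\varepsilon\le1$, let $B_{R,\varepsilon}$ be the random set of those $x$ for which some $y$ satisfies*
$$|y|\le R,\quad |y-x|\ge\varepsilon^\theta,\quad |\Pi_1(y-x)|\le\varepsilon,\quad \operatorname{dist}(\Pi_iy,\Pi_iA)\le\varepsilon\ \ (i=2,\dots,k).$$
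*Then $\Pr(x\in B_{R,\varepsilon})\le C\varepsilon^{2\theta}$, with $C$ independent of $x$ and $\varepsilon$.*

PROOF.- Put
$$\gamma=\frac{g}{2m(k-1)},\qquad \theta=\frac{\gamma(m-s)}{m+2},\qquad \rho=\varepsilon^\gamma .$$
Since $0<\theta<\gamma<1/2$, we may assume that $\varepsilon$ is so small that $4\varepsilon\le\rho\le\varepsilon^\theta/4$. Fix a $\rho$-net and an $\varepsilon$-net of $A$, with at most $C\rho^{-s}$ and $C\varepsilon^{-s}$ points respectively.

Suppose first that $\operatorname{dist}(y,A)\le\rho$. Then some point $a$ of the $\rho$-net is within $2\rho$ of $y$. It satisfies $|a-x|\ge\varepsilon^\theta/2$ and $|\Pi_1(a-x)|\le3\rho$. By (2), such a point exists with probability at most
$$C\rho^{m-s}\varepsilon^{-m\theta}=C\varepsilon^{2\theta}.$$

Suppose now that $\operatorname{dist}(y,A)>\rho$. Condition on $E_1$, and take an $\varepsilon$-net of $(x+E_1^\perp)\cap\{|z|\le R+1\}$ with at most $C\varepsilon^{m-p}$ points. One of them, $y'$, is within $2\varepsilon$ of $y$. Hence $\operatorname{dist}(y',A)\ge\rho/2$, and for each $i\ge2$ some point $a_i$ of the $\varepsilon$-net of $A$ satisfies $|\Pi_i(y'-a_i)|\le4\varepsilon$. By (2) and independence, this has probability at most
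$$C\varepsilon^{m-p}\left(\varepsilon^{m-s}\rho^{-m}\right)^{k-1}=C\varepsilon^{g/2}\le C\varepsilon^{2\theta}.\qquad\bullet$$

**Lemma 2.2** *Let $A$ be $\sigma$-compact, with $P(A)=1$. Call $x$* ambiguous *if there is $y\ne x$ with $\Pi_1y=\Pi_1x$ and $\Pi_iy\in\Pi_iA$ for $i=2,\dots,k$. If each fixed $x$ is ambiguous with probability zero, then $P$ is almost surely determined.*

PROOF.- The set of $(x,E_1,\dots,E_k)$ with $x$ ambiguous is $\sigma$-compact. By Fubini's theorem and inner regularity, there is almost surely a $\sigma$-compact set $B\subset A$ without ambiguous points and with $P(B)=1$. The map $\Pi_1$ is injective on $B$.

Let $Q$ have the same marginals as $P$. For $Q$-almost every $y$ we have $\Pi_1y\in\Pi_1B$ and $\Pi_iy\in\Pi_iA$ for $i\ge2$. These conditions force $y\in B$. Thus $Q(B)=1$, and for every compact $K\subset B$,
$$Q(K)=Q(\Pi_1^{-1}\Pi_1K)=P(\Pi_1^{-1}\Pi_1K)=P(K).$$
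Therefore $Q=P$. $\bullet$

We turn to the tools for non-uniqueness. Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\hat f(\xi)=\int e(\langle\xi,x\rangle)f(x)\,dx$.

**Lemma 2.3** *Let $Z$ be a subset of a Euclidean space, with $0\in Z=-Z$, such that the distances between distinct points of $Z$ are bounded away from zero. There is a compactly supported probability density $f$ with $\hat f=0$ on $Z\setminus\{0\}$.*

PROOF.- Let $\chi$ be an even, smooth, compactly supported probability density. Since $\hat\chi$ decreases rapidly and $Z$ is separated, after dilating $\chi$ we have
$$\sum_{z'\in Z\setminus\{z\}}|\hat\chi(z-z')|\le1/3\quad\text{for every }z\in Z.$$
The operator $(Tc)(z)=\sum_{z'\neq z}\hat\chi(z-z')c(z')$ therefore has norm at most $1/3$ on $\ell^1(Z)$. It preserves real even sequences. Hence $c=(I+T)^{-1}\delta_0$ is real and even, and $\|c-\delta_0\|_1\le1/2$. The function
$$f(x)=\chi(x)\sum_{z\in Z}c(z)\,e(-\langle z,x\rangle)$$
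is real and at least $\chi/2$. On $Z$ it satisfies $\hat f=(I+T)c=\delta_0$. $\bullet$

By a *periodic measure* we mean a probability on $\mathbb R^p/\mathbb Z^p$, regarded as a $\mathbb Z^p$-invariant measure on $\mathbb R^p$. Its *spectrum* is the set of $\xi\in\mathbb Z^p$ at which its Fourier coefficient is not zero.

Let $\Phi_1,\dots,\Phi_k$ be periodic measures with spectra $\Lambda_1,\dots,\Lambda_k$, the indices being read modulo $k$. Let $\Phi$ be their average, and suppose that its spectrum contains a point $\eta\ne0$. For $\xi=(\xi_1,\dots,\xi_k)\in(\mathbb Z^p)^k$ and $i,\tau\in\{1,\dots,k\}$, put
$$\begin{aligned}
J(\xi)&:=(\Pi_1^\perp\xi_1,\dots,\Pi_k^\perp\xi_k),\\
\mathcal T_{i,\tau}&:=\Big\{\xi:\ \xi_j\in\Lambda_{j+\tau}\text{ for all }j\ne i,\ \ \sum_{j=1}^k\xi_j\in\{0,\eta,-\eta\}\Big\}.
\end{aligned}$$
We call the family *sparse* if, almost surely, each difference set $\mathcal T_{i,\tau}-\mathcal T_{i,\tau}$ contains only finitely many $\xi$ with $|J(\xi)|\le1$.

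Let $w(z)=(1+|z|)^{m-p}$. By (2), $\Pr(|J(\xi)|\le1)\le C\prod_jw(\xi_j)$. Also, $w(z+c\eta)\le Cw(z)$ for $|c|\le2$. By the Borel–Cantelli lemma, the family is therefore sparse whenever
$$\sum_{\xi_l\in\Lambda_l-\Lambda_l\ (l\ne i)}w\Big(\sum_{l\ne i}\xi_l\Big)\prod_{l\ne i}w(\xi_l)<\infty,\qquad i=1,\dots,k.\tag{3}$$

**Proposition 2.4** *Let $\Phi_1,\dots,\Phi_k$ be sparse. Let $P_n$ be the image under $x\mapsto x/n$ of the normalized restriction of $\Phi$ to $[-n,n)^p$. Then, almost surely, $P=\sum_{n\ge1}2^{-n}P_n$ is not determined.*

PROOF.- Almost surely $J(\xi)\ne0$ for every non-zero $\xi\in(\mathbb Z^p)^k$. So, almost surely, $|J|$ is bounded away from zero on the non-zero elements of each $\mathcal T_{i,\tau}-\mathcal T_{i,\tau}$. Fix such subspaces. In the rest of the proof, expectations refer to auxiliary random vectors.

*Step 1: a coupling with prescribed zeros.* Fix $i$ and $\tau$. Apply Lemma 2.3 to the subset $J(\mathcal T_{i,\tau})$ of $E_1^\perp\times\dots\times E_k^\perp$. We obtain a bounded random vector $(\zeta_1,\dots,\zeta_k)$, with $\zeta_j\in E_j^\perp$, such that
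$$\mathbb E\,e\Big(\sum_j\langle\xi_j,\zeta_j\rangle\Big)=0\quad\text{for }\xi\in\mathcal T_{i,\tau}\setminus\{0\}.$$
Put $u_0=-\zeta_i$ and $u_j=\zeta_j-\zeta_i$ for $1\le j\le k$. Then $u_j-u_0\in E_j^\perp$ and $u_i=0$. For any $\xi_0,\dots,\xi_k\in\mathbb R^p$,
$$\sum_{j=0}^k\langle\xi_j,u_j\rangle=\sum_{j\ne0,i}\langle\xi_j,\zeta_j\rangle+\Big\langle-\xi_0-\sum_{j\ne0,i}\xi_j,\ \zeta_i\Big\rangle .$$
The $k$ frequencies on the right add up to $-\xi_0$, and they do not involve $\xi_i$.

Construct these vectors independently for all pairs $(i,\tau)$, and let $U=(U_0,\dots,U_k)$ be their sum. Characteristic functions multiply. Hence, for all $i$ and $\tau$,
$$\mathbb E\,e\Big(\sum_{j=0}^k\langle\xi_j,U_j\rangle\Big)=0\tag{4}$$
whenever $\xi_0\in\{0,\eta\}$, $\xi_j\in\Lambda_{j+\tau}$ for $j\ne0,i$, and these vectors are not all zero. Here $\xi_i\in\mathbb R^p$ is arbitrary.

*Step 2: making the components equal in law.* Let $U^{1},\dots,U^{k}$ be copies of $U$. Let $Y$ be the sum of two independent uniform vectors on $[0,1]^p$. Take $Y,U,U^1,\dots,U^k$ independent, and define
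$$X_0=Y+U_0+\sum_{l=1}^kU^l_l,\qquad X_i=Y+U_i+U^i_0+\sum_{l\ne0,i}U^l_l\quad(1\le i\le k).$$
These vectors have three properties.

- Since $X_i-X_0=(U_i-U_0)-(U_i^i-U_0^i)\in E_i^\perp$, we have $\Pi_iX_i=\Pi_iX_0$.
- The law of each $X_i$ is the convolution of the laws of $Y,U_0,\dots,U_k$. This common law has a continuous, compactly supported density $F$, and $\hat F=0$ on $\mathbb Z^p\setminus\{0\}$.
- The vector $X=(X_0,\dots,X_k)$ is the sum of $U$ and an independent vector. So (4) holds with $X$ in place of $U$.

*Step 3: reweighting.* Let $f_{l,N}$ be the $N$-th Fejér mean of $\Phi_l$. It is a non-negative trigonometric polynomial with constant term $1$ and frequencies in $\Lambda_l$. Expanding the product and using (4) with $\xi_0=0$, we get
$$\mathbb E\Big[e(\langle z,X_i\rangle)\prod_{j\ne0,i}f_{j+\tau,N}(X_j)\Big]=\mathbb E\,e(\langle z,X_i\rangle),\qquad z\in\mathbb R^p.$$
Thus the product has conditional expectation $1$ given $X_i$. Define
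$$Q_N(B)=\frac1k\sum_{\tau=1}^k\mathbb E\Big[1_B(X_0)\prod_{j=1}^kf_{j+\tau,N}(X_j)\Big].$$
Since $\Pi_iX_0=\Pi_iX_i$, the marginal of $Q_N$ on $E_i$ equals that of the density $F\cdot k^{-1}\sum_lf_{l,N}$. This density does not depend on $i$.

The periodization of $F$ is identically $1$. Hence these are probability densities, they converge weakly to the probability $P'=F\Phi$, and $\widehat{P'}(\eta)=\hat\Phi(\eta)\ne0$. The $Q_N$ are carried by a fixed compact set, so a subsequence converges weakly to a probability $Q'$. It has the same $k$ marginals as $P'$. By (4) with $\xi_0=\eta$, we have $\widehat{Q_N}(\eta)=0$ for every $N$. Therefore $Q'\ne P'$.

Choose $n$ such that $F$ vanishes outside $[-n,n)^p$, and let $\nu$ be the image of $Q'-P'$ under $x\mapsto x/n$. Since $F$ is bounded, $\nu\ge-CP_n$. For small $\varepsilon>0$, the measure $P+\varepsilon\nu$ is thus a probability, different from $P$ and with the same marginals. $\bullet$

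Our sparse families will be built from Riesz products. Let $q_n$ and $M_n\ge3$, for $n\ge n_0$, be positive integers such that
$$q_{n+1}\ge4k\sum_{j\le n}M_jq_j,\qquad \liminf_n\frac{\log M_n}{\log n}>0.\tag{5}$$
If $a_j\in\mathbb Z^p$, $|a_j|_\infty\le2kM_j$ and $a_n\ne0$, then (5) gives
$$\Big|\sum_{j\le n}q_ja_j\Big|\ge\tfrac12\,q_n|a_n|_\infty.\tag{6}$$

**Lemma 2.5** *For every infinite set $I$ of indices there is a periodic measure $\Phi_I$, with non-negative Fourier coefficients, such that:*

*(i) Its spectrum contains $(q_n,0,\dots,0)$ for $n\in I$, and every point of the spectrum is a finite sum $\sum_{n\in I}q_na_n$ with $a_n\in\mathbb Z^p$ and $|a_n|_\infty\le M_n$.*

*(ii) For each $\varepsilon>0$, $\Phi_I$-almost every $x$ satisfies $\operatorname{dist}_\infty(q_nx,\mathbb Z^p)\le M_n^{\varepsilon-1}$ for all large $n\in I$.*

PROOF.- Let $\psi$ be smooth, positive on $(0,1)$ and zero elsewhere. Put
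$$\varphi_M(t)=\frac{\big|\sum_j\psi(j/M)\,e(jt)\big|^2}{\sum_j\psi(j/M)^2}.$$
This non-negative trigonometric polynomial has mean $1$ and degree less than $M$. Its coefficients are non-negative, and $\hat\varphi_M(1)>0$. The $b$-th differences of the sequence $\psi(j/M)$ are $O(M^{-b})$, so Parseval's identity gives
$$\int_0^1|1-e(t)|^{2b}\varphi_M(t)\,dt\le C_bM^{-2b},\qquad b=1,2,\dots$$

By (5), an integer has at most one representation $\sum a_nq_n$ with $|a_n|\le M_n$. Hence the partial products of $\prod_{n\in I}\varphi_{M_n}(q_nt)$ converge weakly to a probability $\mu$ on $\mathbb R/\mathbb Z$. Its coefficient at such a sum, taken over $n\in I$, is $\prod\hat\varphi_{M_n}(a_n)$, and its other coefficients vanish. Let $\Phi_I=\mu^{\otimes p}$. Then (i) holds.

For $n\in I$ and $M_n\ge b$, the integral of $|1-e(q_nt)|^{2b}$ under $\mu$ equals the integral displayed above with $M=M_n$. By Markov's inequality,
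$$\mu\{t:\operatorname{dist}(q_nt,\mathbb Z)>M_n^{\varepsilon-1}\}\le C_bM_n^{-2b\varepsilon}.$$
For large $b$ this is summable in $n$, and (ii) follows. $\bullet$

We can now prove the characterization.

**Theorem 2.6** *(a) If $k(m-s)>p-s$, then every distribution of packing dimension at most $s$ is almost surely determined by $E_1,\dots,E_k$.*

*(b) If $k(m-s)\le p-s$, then some distribution with bounded support and packing dimension at most $s$ is almost surely not determined. When $s$ is an integer less than $p$, it can be chosen to be carried by countably many parallel affine subspaces of dimension $s$.*

PROOF.- (a) Take $s'>s$ which still satisfies (1). Then $P$ is carried by an increasing union $A$ of compact sets $A_n$ of upper box dimension less than $s'$. Suppose that $x$ is ambiguous. Then there are integers $n$ and $R$ such that $x$ belongs, for all small $\varepsilon$, to the set $B_{R,\varepsilon}$ built from $A_n$. By Proposition 2.1 this has probability zero, and Lemma 2.2 applies.

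(b) The distribution of Proposition 2.4 has bounded support. It is carried by countably many dilates of any set which carries $\Phi$. So it suffices to find suitable sparse families.

*Integer $s<p$.* Let every $\Phi_l$ be $s$-dimensional Lebesgue measure on $\mathbb R^s\times\mathbb Z^{p-s}$. Its spectrum is the lattice $\Lambda=\{0\}^s\times\mathbb Z^{p-s}$. Let $W$ be the span of $\Lambda$.

The spaces $E_j\cap W$ are independent uniform subspaces of $W$, of dimension $\max(m-s,0)$. Since $k(m-s)\le p-s$, their sum is almost surely direct. Consequently $J$, extended linearly, is injective on $\{\xi\in W^k:\sum_j\xi_j=0\}$. Each set $\mathcal T_{i,\tau}-\mathcal T_{i,\tau}$ is contained in five cosets of the lattice $\{\xi\in\Lambda^k:\sum_j\xi_j=0\}$. So the family is sparse.

*General $s$.* If $km\le p$, the preceding example with dimension $0$ applies. Otherwise it is enough to treat the critical value $s=(km-p)/(k-1)$. Then $0<s<m$ and $(k-1)(m-s)=p-m$. For $n\ge n_0$, with $n_0$ large, take
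$$q_n=n!,\qquad M_n=\big\lfloor n^{1-s/p}/(20k)\big\rfloor .$$
Condition (5) holds, because $\sum_{j\le n}j\cdot j!<(n+1)!$. Let every $\Phi_l$ be $\Phi_I$, with $I=\{n:n\ge n_0\}$.

We first bound the dimension. Fix $\varepsilon>0$ and $n_1$, and let
$$K=\{t\in[0,1]:\operatorname{dist}(n!\,t,\mathbb Z)\le M_n^{\varepsilon-1}\text{ for all }n\ge n_1\}.$$
Each interval $[j/n!,(j+1)/n!]$ splits into $n+1$ intervals of length $1/(n+1)!$. For $n\ge n_1$, at most $2(n+1)M_n^{\varepsilon-1}+2\le Cn^{s/p+\varepsilon}$ of them meet $K$. So $K$ is covered by $C^n(n!)^{s/p+\varepsilon}$ intervals of length $1/n!$. Since $\log (n+1)!/\log n!\to1$, the upper box dimension of $K^p$ is at most $s+p\varepsilon$. By Lemma 2.5(ii), $\Phi_I$ has packing dimension at most $s$.

It remains to check (3). Let $G_n$ be the set of sums $\sum_{j\le n}q_ja_j$ with $|a_j|_\infty\le2kM_j$, and let $G_{n_0-1}=\{0\}$. Then
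$$\#G_n\le\prod_{j=n_0}^n(5kM_j)^p\le C4^{-n}(n!)^{p-s}.$$
By (6), $w\le C(n!)^{m-p}$ on $G_n\setminus G_{n-1}$. Since $m>s$, it follows that
$$\sum_{z\in G_n}w(z)\le1+C\sum_{j\le n}4^{-j}(j!)^{m-s}\le C4^{-n}(n!)^{m-s}.$$

Each term of (3) is the product of the values of $w$ at $k$ vectors of $\bigcup_nG_n$ which add up to zero. Leave aside the term in which all of them vanish, and group the others by the least $n$ for which $G_n$ contains all $k$ vectors. One of the vectors then lies outside $G_{n-1}$, and it is determined by the other $k-1$. The sum in (3) is therefore at most
$$1+C\sum_n(n!)^{m-p}\left(4^{-n}(n!)^{m-s}\right)^{k-1}=1+C\sum_n4^{-n(k-1)}<\infty.\qquad\bullet$$

A measure of small Hausdorff dimension may have components which are concentrated at different scales. This changes the answer.

**Theorem 2.7** *For every $k\ge2$, all distributions of Hausdorff dimension at most $s$ are almost surely determined if and only if $s<2m-p$. Moreover, there is a distribution with bounded support and Hausdorff dimension at most $\max(2m-p,0)$ which, for every $k$, is almost surely not determined.*

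PROOF.- Let $s<2m-p=:d$. Then $P$ is carried by a $\sigma$-compact set $A$ of zero $d$-dimensional Hausdorff measure. Almost surely $E_1+E_2=\mathbb R^p$, and $E=E_1\cap E_2$ is a uniform subspace of dimension $d$.

Fix $x$ and $r>0$. Cover $\{a\in A:|a-x|\ge r\}$ by subsets with diameters $d_j$. By (2), the probability that it contains some $a$ with $a-x\perp E$ is at most $C\sum_j(d_j/r)^d$, which can be made arbitrarily small. So, almost surely, no $a\in A\setminus\{x\}$ satisfies $a-x\perp E$.

Now suppose that $\Pi_1y=\Pi_1x$ and $\Pi_2y=\Pi_2a$, with $a\in A$. Then $a-x\perp E$, so $a=x$. It follows that $y-x\in E_1^\perp\cap E_2^\perp=\{0\}$. Thus $x$ is not ambiguous, and Lemma 2.2 applies.

For the converse, put $s=\max(2m-p,0)$ and fix $k$. Let $R_n$ increase rapidly, and take
$$q_n=\lceil R_n^{s/p}\log R_n\rceil,\qquad M_n=\lfloor R_n/q_n\rfloor .$$
We choose the $R_n$ successively so that (5) holds and
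$$\log R_n\ge2^nH_n,\qquad\text{where }H_n=\prod_{j<n}(4M_j+1)^p.$$
Let $\Phi_l=\Phi_{I_l}$, where $I_l=\{n:n\equiv l \bmod k\}$.

For each $n$, the points of $[0,1]^p$ which satisfy the inequality in Lemma 2.5(ii) lie in $(q_n+1)^p=R_n^{s+o(1)}$ cubes of side at most $CR_n^{\varepsilon-1}$. Since $\varepsilon$ is arbitrary, every $\Phi_l$ has Hausdorff dimension at most $s$.

Consider a term of (3) in which the $\xi_l$ are not all zero. Write $\xi_l=\sum_{n\in I_l}q_na_n$, with $|a_n|_\infty\le2M_n$, and let $n$ be the largest index with $a_n\ne0$. This index occurs in only one $\xi_l$. By (6), both that vector and $\sum_{l\ne i}\xi_l$ have norm at least $q_n|a_n|_\infty/2$. There are at most $H_n$ choices for the $a_j$ with $j<n$. The terms with a given $n$ therefore contribute at most
$$CH_n\sum_{0<|a|_\infty\le2M_n}(q_n|a|_\infty)^{-2(p-m)}\le CH_n\,q_n^{-2(p-m)}M_n^s\log R_n\le CH_n(\log R_n)^{1-p}.$$
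In the last step we used $M_n\le R_n/q_n$ and $2(p-m)+s\ge p$. The bound is at most $C2^{-n}$, so (3) holds.

Proposition 2.4 now gives an example in $[-1,1]^p$ for each $k$. A mixture with an undetermined component is undetermined. Hence a countable mixture of these examples serves for all $k$. $\bullet$

Next we show that the recovery is stable. Let $\varrho$ denote the Prokhorov distance.

**Theorem 2.8** *Assume (1), and let $P$ be carried by a compact set $A$ of upper box dimension less than $s$. Let $\theta$ be as in Proposition 2.1. Almost surely there is a finite $C$, depending on $P$ and the subspaces, such that every Borel distribution $Q$ on $\mathbb R^p$ satisfies*
$$\varrho(P,Q)\le C\max_{i\le k}\varrho\big(P\circ\Pi_i^{-1},\,Q\circ\Pi_i^{-1}\big)^{\theta}.$$

PROOF.- By Proposition 2.1 and Fubini's theorem, $\sum_n2^{n\theta}P(B_{R,2^{-n}})$ has finite expectation for each integer $R$. So, almost surely, for every integer $R$ there is a finite $C_R$ such that $P(B_{R,\varepsilon})\le C_R\varepsilon^\theta$ for all dyadic $\varepsilon\le1$.

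Since $km>p$, the subspaces almost surely span $\mathbb R^p$. Choose $R$ so that $|y|\le R$ whenever $\operatorname{dist}(\Pi_iy,\Pi_iA)\le1$ for all $i$.

Let $\varepsilon\le1$ be dyadic and larger than the $k$ marginal distances. By Strassen's theorem [7, Section 11.6], two laws at Prokhorov distance less than $\varepsilon$ can be coupled so as to differ by more than $\varepsilon$ with probability at most $\varepsilon$. Apply this to the first marginals and use conditional distributions. We obtain $X$ with law $P$ and $Y$ with law $Q$ such that $|\Pi_1(X-Y)|>\varepsilon$ has probability at most $\varepsilon$.

For each $i\ge2$, the event $\operatorname{dist}(\Pi_iY,\Pi_iA)>\varepsilon$ also has probability at most $\varepsilon$. Outside these $k$ events, $|X-Y|\ge\varepsilon^\theta$ implies $X\in B_{R,\varepsilon}$. Hence
$$\varrho(P,Q)\le\max\big(\varepsilon^\theta,\ k\varepsilon+C_R\varepsilon^\theta\big).$$
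The result follows on taking the infimum over the admissible $\varepsilon$. If there is no admissible $\varepsilon$, the claim is trivial. $\bullet$

The bound is uniform in $Q$, so it applies to estimators. Suppose that each marginal is estimated within $\varepsilon$, possibly from a separate sample. Then every distribution whose marginals are within $\varepsilon$ of those estimates is within $C(2\varepsilon)^\theta$ of $P$.

We finish by returning to depths. Here $m=1$, and $v_i$ is a unit vector spanning $E_i$.

**Theorem 2.9** *(a) The following statement holds if and only if $k(1-s)>p-s$: every $P$ of packing dimension at most $s$ is, almost surely, the only Borel distribution $Q$ with $\overline D_V(\cdot,Q)=\overline D_V(\cdot,P)$.*

*(b) There is a discrete $P$ with bounded support such that, for every $k$, almost surely some discrete $Q\ne P$, depending on $V$, satisfies $D_V(\cdot,Q)=D_V(\cdot,P)$.*

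PROOF.- Almost surely no two directions are parallel, and we assume this.

(a) Given $i$, choose $u\perp v_i$ with $\langle u,v_j\rangle\ne0$ for all $j\ne i$. For every $Q$,
$$\lim_{t\to\infty}k\,\overline D_V(x+tu,Q)=D_1(\langle x,v_i\rangle,Q_{v_i}).$$
A one-dimensional depth determines its distribution. Indeed, $\{D_1\ge1/2\}$ is the interval of medians, the distribution function equals $1/2$ in its interior, and $D_1$ gives the two tails outside it. So $\overline D_V(\cdot,Q)$ and the $k$ marginals of $Q$ determine each other, and Theorem 2.6 applies.

(b) Let $a$ be a unit vector, and let $z_1,z_2,\dots$ be distinct non-zero points, dense in the open unit ball. Put
$$P=\tfrac35\,\delta_0+\tfrac3{10}\,\delta_a+\tfrac15\sum_{n\ge1}3^{-n}\delta_{z_n}.$$
Almost surely no $v_i$ is orthogonal to $a$. After changing signs, $\langle a,v_i\rangle>0$ for all $i$. Different sets of atoms $z_n$ have different masses, so the numbers $\alpha_i=P_{v_i}(0,\infty)$ are distinct. Relabel the directions so that
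$$3/10<\alpha_1<\dots<\alpha_k\le2/5.$$
Let $\mathcal B$ be the set of those $i$ for which $v_i\notin\operatorname{span}(v_1,\dots,v_{i-1})$. Choose $r>0$ with $P_{v_i}(r,\infty)>\alpha_{i-1}$ for $i\ge2$. The set
$$O=\{y:0<\langle y,v_i\rangle<r\text{ for all }i\}$$
is open and contains small positive multiples of $a$.

Complete the functionals $\langle\cdot,v_i\rangle$, $i\in\mathcal B$, to a system of linear coordinates. In a coordinate box contained in $O$, pick two atoms $z,z'$ which differ in every coordinate. Exchange their first coordinates to obtain $y,y'\in O$. For small $\varepsilon>0$,
$$Q=P+\varepsilon(\delta_y+\delta_{y'}-\delta_z-\delta_{z'})$$
is a discrete distribution, different from $P$, with $Q_{v_i}=P_{v_i}$ for $i\in\mathcal B$.

Fix $x$. Its $i$-th one-dimensional depths under $P$ and $Q$ agree unless $i\notin\mathcal B$ and $0<\langle x,v_i\rangle<r$. For such an $i$, both depths exceed $\alpha_{i-1}$, because one half-line contains $0$ and the other contains $(r,\infty)$.

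Since $v_i$ lies in the span of the $v_j$ with $j\in\mathcal B$ and $j<i$, one of those satisfies $\langle x,v_j\rangle\ne0$. The $j$-th depth of $x$ is the same under $P$ and $Q$. It is at most $\alpha_j$ if $\langle x,v_j\rangle>0$, and at most $1/10$ otherwise. In both cases it is at most $\alpha_{i-1}$. So the index $i$ does not attain the minimum under either distribution, and $D_V(x,P)=D_V(x,Q)$. $\bullet$
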